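# The Price of Sparse Updates: Approximation Laws for Models with Few Active Parameters and Bounded Algebraic Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Hash-based models such as RIDDLE protect old knowledge by letting each example touch only $L$ of their $p$ parameters. We study what this costs in accuracy for $s$-Hölder functions in a fixed dimension $d$. Our lower bounds cover every architecture whose prediction at each input is one of boundedly many polynomials of bounded degree, each in $L$ parameters. The rule that picks the polynomial is arbitrary, and a shared ReLU network of fixed size may be added for free.

For $1<s\le2$ and $L\le d$, the best worst-case error in this class is $p^{-s_L/d}$ up to logarithmic factors, with an explicit exponent. For $s=2$ it is $s_L=2-2\binom dL/\binom{2d}L$. The optimum is attained by RIDDLE with designed hash functions and one fixed gate per row, a model that forgets nothing when the old and new data are sufficiently separated. For every $s>1$, the dense rate $p^{-s/d}$ is attainable in this class if and only if $L\ge\binom{\lceil s\rceil-1+d}{d}$.

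## 1 Introduction

**Motivation:** A deployed model must often absorb new definitions without revisiting old data. Liu, Coleman, Zhang and Shrivastava [13] call this *Learning with Dynamic Definition* (LDD). Their model, RIDDLE, averages one entry from each of $L$ hash tables, so a gradient step changes only $L$ numbers. They study universal approximation as $L\to\infty$, and they report accuracy close to that of neural networks.

The mechanism behind retention, however, is that an update touches little of the model. A limit as $L\to\infty$ does not say what is lost when $L$ is small. It also leaves open whether a better architecture could avoid the loss, for example through nonlinear experts, a trained decoder or adaptive addressing.

**Our Proposal:** We compare all of these designs at once. We count total and active parameters and assume only that each prediction has bounded algebraic complexity as a function of the parameters. Its dependence on the input is unrestricted. For $1<s\le 2$ and $1\le L\le d$, define

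$$\rho_j=\frac{(s-1)(d-j)}{(s-1)(d-j)+d},\qquad s_L=s\Big(1-\prod_{j=0}^{L-1}\rho_j\Big).$$

For fixed $s$ and $d$, our contributions are as follows.

- We construct a gated RIDDLE with $L\le d$ rows and uniform error $O(p^{-s_L/d})$ for $1<s\le2$. It solves LDD exactly when the two datasets are more than $Cp^{-1/(sd)}$ apart (Section 3).
- In the same range, no architecture of bounded algebraic complexity with $L$ active parameters has a better exponent, even in mean absolute error (Theorem 4.2).
- For every $s>1$, such an architecture needs $\binom{\lceil s\rceil-1+d}{d}$ active parameters to reach the rate $p^{-s/d}$. Piecewise Taylor polynomials use exactly this many, and using one fewer costs a power of $p$ (Theorem 4.3).

## 2 Related Work

**Sparse Updates:** Sums of table entries go back to CMAC [1], and RIDDLE can be viewed as a trainable RACE sketch [5]. Hash grids pass the retrieved entries through a small network [14]. Sparse memory finetuning applies the same principle to forgetting in language models [10].

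**Theory of Sparse Activation:** The closest work is that of Baykal et al. [3]. They show that a model reading one hash bucket nearly matches dense models on Lipschitz functions. Our results describe what happens above Lipschitz smoothness, where sparsity stops being free. Ghosh, Nguyen and Rinaldo [8] study the estimation error of dense and sparse mixtures of experts, whereas we study approximation error.

**Approximation Lower Bounds:** Vitushkin [19] and Warren [20] showed that polynomial parameterizations cannot substantially improve the rate $p^{-s/d}$. Sharp rates for dense ReLU networks appear in [15]. These results do not restrict the number of active parameters. The Strang–Fix conditions [18] relate approximation order to polynomial reproduction in linear shift-invariant spaces. Theorem 4.3 is in a similar spirit but assumes neither linearity nor shift invariance.

**Tables and Cell Sampling:** Our construction borrows from bipartite and multipartite tables [6, 7] the idea that a smaller correction needs a less accurate slope. The lower bounds combine Warren's counting method with cell sampling from data structure theory [12, 16, 17]. The notion of spread, and the greedy extraction of structure from families that are not spread, come from work on sunflowers and spread approximations [2, 11].

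## 3 Gated RIDDLE for Learning with Dynamic Definition

Let $X=[0,1)^d$, with Lebesgue measure $\mu$. For $s>1$ put

$$\ell=\lceil s\rceil-1,\qquad D=\binom{\ell+d}{d}.$$

The Hölder ball $\mathcal H^s$ consists of the functions on $X$ whose partial derivatives of order at most $\ell$ are bounded by $1$, and whose derivatives of order $\ell$ are $(s-\ell)$-Hölder with constant $1$. Throughout, $c$ and $C$ denote positive constants that depend only on $s$ and $d$.

**Definition 3.1 (LDD [13]).** We are given parameters $\theta^o$ that minimize the total loss on a dataset $D^o$, together with a new dataset $D^u$. The task is to minimize the total loss on $D^o\cup D^u$ without access to $D^o$.

### 3.1 Architecture

A *gated RIDDLE* predicts

$$F(x,S)=\sum_{j=1}^L g_j(x)\,S[j,h_j(x)].$$

The hashes $h_j$ and the real gates $g_j$ are fixed, and only $S$ is trained. The original RIDDLE has $g_j=1/L$.

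Let $1<s\le2$ and $L\le d$. Put $\kappa=d/(s-1)$ and $\Pi=\rho_1\cdots\rho_{L-1}$, so that $s_L=s-(s-1)\Pi$. For $R\ge1$ and $\epsilon>0$, define

$$K(w)=R(\epsilon/w)^\kappa,\qquad u_1=R^{-1/d},\qquad (u_j/u_{j+1})^{d-j}=K(u_j)\quad(1\le j<L).\tag{1}$$

Substitution gives $K(u_{j+1})=K(u_j)^{1/\rho_j}$ and $K(u_1)=R^{\Pi}(\epsilon R^{s_L/d})^\kappa$. Hence

$$(\epsilon/u_L)^{\Pi}=\epsilon R^{s_L/d}.\tag{2}$$

If $\epsilon\ge R^{-s/d}$, then $K(u_1)\ge1$, and therefore $u_1\ge\dots\ge u_L$.

For the construction we take $\epsilon=R^{-s_L/d}$, so that $u_L=\epsilon$. We set $a_j=(\epsilon/u_j)^{1/(s-1)}$ and write $[x]_a=a\lfloor x/a\rfloor$, coordinatewise.

> **Algorithm 1: Gated hashing of $x$**
>
> Set $h_1\leftarrow[x]_{u_1}$, $g_1\leftarrow1$ and $\xi\leftarrow x-[x]_{u_1}$. For $j=1,\dots,L-1$:
>
> 1. Let the pivot be the first coordinate of $\xi$ of largest absolute value, and let $g_{j+1}$ be its value.
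> 2. Let $e$ be $\xi/g_{j+1}$ with each non-pivot coordinate rounded toward zero to a multiple of $u_{j+1}/u_j$. If $\xi=0$, let $e=0$.
> 3. Set $h_{j+1}\leftarrow([x]_{a_j},e)$ and $\xi\leftarrow\xi-g_{j+1}e$.

### 3.2 Intuition

The first row stores values of the target, and each later row stores directional derivatives. A gate cancels one coordinate of the residual $\xi$ exactly, and the hash shrinks the others. A smaller residual needs a less accurate derivative. The next row can therefore spend fewer cells on position and more on direction, so the gains compound.

### 3.3 Accuracy and Retention

**Theorem 3.2.** *For $p\ge C$, there are gated RIDDLEs with at most $p$ entries that approximate every $f\in\mathcal H^s$ uniformly within*

1. *$Cp^{-s_L/d}$, using $L$ rows, if $1<s\le2$ and $L\le d$;*
2. *$Cp^{-s/d}$, using $D$ rows, for any $s>1$.*

Part 2 is the classical piecewise Taylor scheme. Both constructions are local, which has the following elementary consequence.

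**Theorem 3.3.** *Use either model of Theorem 3.2. Suppose every input of $D^o$ is at $\ell_\infty$ distance more than $Cp^{-1/(sd)}$ from every input of $D^u$. Then changing the entries addressed by $D^u$ changes no prediction on $D^o$. For any loss, starting from $\theta^o$ and minimizing the loss on $D^u$ over these entries solves LDD exactly.*

## 4 Gated RIDDLE is an Optimal Sparse Approximator

**Intuition:** Near a point, a smooth function has $D$ degrees of freedom. This alone does not force $D$ active parameters, because nearby inputs may read different parameters and share them with distant regions. Algorithm 1 exploits exactly this freedom. The lower bound must limit every possible pattern of sharing.

**Proof Sketch:** Consider sets of nearby inputs that have $k$ active parameters in common. Suppose their other parameters are well spread. Then a small random subset of the memory serves $k+1$ test inputs in each of many regions. These tests depend on fewer parameters than there are tests, so they cannot fit a random smooth target. Some further parameter must therefore be common to a large part of a typical set. We repeat this argument until the $L$ active parameters are exhausted. Full proofs are in the appendix.

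### 4.1 Sparse Models of Bounded Complexity

**Definition 4.1.** Let $p,B\ge2$ and $L\ge1$ be integers. A map $F:X\times\mathbb R^p\to\mathbb R$ is an *$(L,B)$-model* if there are a set of at most $B$ *shared* parameters and, for each $x$, polynomials $P_{x,1},\dots,P_{x,B}$ in $\theta$ such that:

- each $P_{x,i}$ has degree at most $B$ and involves at most $L$ non-shared parameters;
- $F(x,\theta)\in\{P_{x,1}(\theta),\dots,P_{x,B}(\theta)\}$ for every $\theta$.

We assume that $F(\cdot,\theta)$ and the coefficients of $P_{x,i}$ are Borel in $x$. The error of the model is

$$\mathcal E(F)=\sup_{f\in\mathcal H^s}\ \inf_{\theta\in\mathbb R^p}\|f-F(\cdot,\theta)\|_{L^1}.$$

Parameters may have any size and precision. The choice among the $B$ polynomials may depend on $x$ and on all of $\theta$. With $B$ independent of $p$, the definition covers:

- RIDDLE with any hash functions, and any linear expansion with at most $L$ nonzero basis functions at each point;
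- $L$ scalars retrieved by any fixed hashing scheme and passed, with any fixed features of $x$, to a trainable ReLU network of fixed size;
- programs that read $L$ parameters and perform boundedly many additions, multiplications and comparisons on them, with addresses depending on $x$ and on the outcomes of earlier comparisons.

### 4.2 Lower Bounds

**Theorem 4.2 (Exact exponent).** *Let $1<s\le2$ and $L\le d$. Every $(L,B)$-model with $p$ parameters satisfies*

$$\mathcal E(F)\ge (B\log_2p)^{-C}\,p^{-s_L/d}.$$

**Theorem 4.3 (Exact threshold).** *For every $s>1$ and $d\ge1$ there is $\eta>0$ such that every $(L,B)$-model with $p$ parameters and $L<D$ satisfies*

$$\mathcal E(F)\ge (B\log_2p)^{-C}\,p^{-(1-\eta)s/d}.$$

Together with Theorem 3.2, these results determine the exponent and the threshold whenever $B=p^{o(1)}$. Both bounds hold on average over one distribution of targets that does not depend on $F$. They therefore also apply to randomly drawn hash functions.

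| | $L=1$ | $L=2$ | $L=3$ | $L=4$ |
|---|---|---|---|---|
| $d=2$ | $2$ | $6/5$ | $1$ | $1$ |
| $d=3$ | $3$ | $15/8$ | $30/19$ | $3/2$ |

Table 1: The exponent $\alpha$ such that error $\epsilon$ on $\mathcal H^2$ takes about $\epsilon^{-\alpha}$ parameters. Entries with $L>d$ are the classical dense exponent $d/2$.

A polynomial loss in $B$ is unavoidable. A single parameter can index a finite $\epsilon$-net of $\mathcal H^s$, and an unrestricted selection rule can then output the nearest of $O(1/\epsilon)$ constants. In particular, the theorems give no useful bound for learned routers that may send a given input to any of polynomially many experts.

## 5 Conclusion

For smoothness $1<s\le2$, we determined the exponent that relates accuracy, total parameters and active parameters among models of bounded algebraic complexity. Nonlinear experts, fixed-size decoders and bounded adaptive routing do not improve on a gated sum of local tables. For every $s>1$, we also determined how many active parameters are needed to reach the dense rate.

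The exact exponent below this threshold remains open for $s>2$. We have not removed the logarithmic factors, and our constants depend on the dimension.

## A Appendix

### A.1 Proof of Theorem 3.2

Let $\xi_j$ be the residual before iteration $j$ of Algorithm 1, let $\xi_L$ be the final residual, and let $e_j$ be the direction chosen in iteration $j$. Each iteration zeroes the pivot, keeps zero coordinates zero, and leaves every other coordinate at most $|g_{j+1}|u_{j+1}/u_j$ in absolute value. By induction, $\xi_j$ has at most $d-j+1$ nonzero coordinates and $\|\xi_j\|_\infty\le u_j$.

**Size:** Row 1 has at most $CR$ cells. The direction $e_j$ takes at most $C(u_j/u_{j+1})^{d-j}=CK(u_j)$ values. For $j<L$,

$$a_j^d=K(u_j)/R=R^{\rho_j\cdots\rho_{L-1}-1}\le R^{-1/s},\tag{3}$$

because $\rho_j\le\rho_0=1-1/s$. Row $j+1$ thus has at most $Ca_j^{-d}K(u_j)=CR$ cells. Take $R=cp$.

**Error:** Set $S[1,z]=f(z)$ and $S[j+1,(z,e)]=\nabla f(z)\cdot e$. We have $\xi_1=\sum_{j<L}g_{j+1}e_j+\xi_L$ and

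$$f(x)=f([x]_{u_1})+\nabla f(x)\cdot\xi_1+O(u_1^s).$$

Therefore

$$|f(x)-F(x,S)|\le C\Big(u_1^s+\sum_{j<L}u_ja_j^{s-1}+u_L\Big)\le C\epsilon.$$

For part 2, let all rows hash $x$ to $z=[x]_{u_1}$. Use one row for each multi-index $|\alpha|\le\ell$, with gate $(x-z)^\alpha$ and entry $\partial^\alpha f(z)/\alpha!$. Taylor's theorem gives error $Cu_1^s$. □

### A.2 Proof of Theorem 3.3

By (3), two inputs that address the same entry are within $\ell_\infty$ distance $R^{-1/(sd)}$. So the predictions on $D^o$ and on $D^u$ depend on disjoint sets of entries. The two losses can then be minimized separately. □

### A.3 Setup for the Lower Bounds

From now on $L<D$. We use two published facts.

- **Sign patterns** ([20], in the form given in [9]). If $N\ge r$, then $N$ real polynomials of degree at most $B$ in $r$ variables realize at most $(8eBN/r)^r$ patterns in $\{-,0,+\}^N$.
- **Sublevel sets** [4]. If $P$ is a nonzero polynomial of degree at most $n$, then the subset of the unit cube where $|P|\le t$ has measure at most $C_Pt^{1/n}$.

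Put $\Lambda=B\log_2p\ge2$ and $\gamma=(2B)^{-D}$. We write $Y\lessapprox Z$ for $Y\le\Lambda^CZ$. Thus $\gamma\gtrapprox1$.

We may assume $\Lambda\le p^{c}$ for any fixed $c>0$. Indeed, we can add unused parameters until $p\ge B^{C}$, and this changes the claimed bounds only by a fixed power of $\Lambda$.

**A random target:** Let $v(y)=(y^\alpha)_{|\alpha|\le\ell}\in\mathbb R^D$. Fix a smooth function $\chi$ that equals $1$ on $[0,1]^d$ and is supported in $(-\frac12,\frac32)^d$. An *$a$-cube* is a dyadic cube $Q=z_Q+a[0,1)^d\subseteq X$. With $I=\lceil\log_2p\rceil$ and $\lambda=c/(I+1)$, let

$$f(x)=\lambda\sum_{a\in\{1,2^{-1},\dots,2^{-I}\}}\ \sum_{a\text{-cubes }Q}a^s\,\chi\Big(\frac{x-z_Q}a\Big)\Big\langle\sigma_Q,\,v\Big(\frac{x-z_Q}a\Big)\Big\rangle ,$$

where the $\sigma_Q$ are independent and uniform on $[-1,1]^D$.

The inner sum has bounded overlap, so its derivatives of order $i\le\ell+1$ are $O(a^{s-i})$. Its Hölder norm is therefore $O(1)$, and $f\in\mathcal H^s$ when $c$ is small. Note that $\lambda\gtrapprox1$. We bound from below the quantity

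$$\bar{\mathcal E}=\mathbb E_f\inf_\theta\|f-F(\cdot,\theta)\|_{L^1}\le\mathcal E(F).$$

**Removing the selection rule:** Let $\epsilon>\bar{\mathcal E}$. The possible targets form a compact subset of $L^1$. So there is a Borel choice $\theta(f)$, taking finitely many values, with mean error below $\epsilon$.

By Markov's inequality, the pointwise error exceeds $4\epsilon$ with probability at most $1/4$ over $(x,f)$. Hence the set $X_0$ of inputs at which it is at most $4\epsilon$ with probability at least $1/2$ has $\mu(X_0)\ge1/2$.

For $x\in X_0$, let $P_x$ be the first of the $B$ polynomials that satisfies

$$\Pr_f\big[\,|f(x)-P_x(\theta(f))|\le4\epsilon\,\big]\ge\frac1{2B}.\tag{4}$$

When this event occurs, we say that $f$ *succeeds* at $x$. Let $N(x)$ be the set of non-shared parameters in $P_x$. It has at most $L$ elements and does not depend on $f$.

**Definition A.1.** A *piece* is a Borel set $A\subseteq X_0$ of positive measure, together with a *core* $U$ such that $U\subseteq N(x)$ for all $x\in A$. Write $\mu_A$ for the uniform distribution on $A$, and put $k=|U|\le L$.

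- The piece is *$K$-spread* if $\mu_A\{x:W\subseteq N(x)\}\le K^{-|W|}$ for every $W\subseteq[p]\setminus U$.
- It is *$w$-wide at scale $a$* if it lies in an $a$-cube $Q$ and the following holds for independent $x_0,\dots,x_k\sim\mu_A$. With probability at least $1-\gamma/2$, all $k+1$ singular values of the matrix with rows $v((x_i-z_Q)/a)$ are at least $w$.

A subset of a piece keeps the same core unless we say otherwise.

### A.4 Three Lemmas

**Lemma A.2 (Sampling).** *Let $(A,U)$ be $K$-spread. Let $J\subseteq[p]$ contain each index independently with probability $q>0$. From $J$ and fresh randomness one can draw a point $x$ with law $\mu_A$ such that*

$$\Pr[N(x)\not\subseteq U\cup J]\le\big((1+1/(qK))^L-1\big)^{1/2}.$$

*Proof.* Write $N'(x)=N(x)\setminus U$. Define the random measure

$$\nu_J(dx)=q^{-|N'(x)|}\,\mathbb 1[N'(x)\subseteq J]\,\mu_A(dx),$$

and let $Z$ be its total mass. Then $\mathbb E\nu_J=\mu_A$ and $\mathbb EZ=1$. For independent $x,x'\sim\mu_A$,

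$$\mathbb EZ^2=\mathbb E\,q^{-|N'(x)\cap N'(x')|}\le\mathbb E_x\sum_{W\subseteq N'(x)}q^{-|W|}\Pr_{x'}[W\subseteq N(x')]\le\Big(1+\frac1{qK}\Big)^L .$$

Given $J$, draw $x$ from $\nu_J/Z$ with probability $\min(1,Z)$. Otherwise draw it from the normalization of the nonnegative measure $\mu_A-\mathbb E[\nu_J/\max(1,Z)]$.

The resulting law is $\mu_A$. In the first case $N(x)\subseteq U\cup J$. The second case has probability $\mathbb E(1-Z)_+\le(\operatorname{var}Z)^{1/2}$. □

**Lemma A.3 (Spread and wide pieces force error).** *There is $C_1=C_1(s,d)$ with the following property. Let $a\ge2^{-I}$, $M'\ge\Lambda^{C_1}$ and $K\ge\Lambda^{C_1}p/M'$. Suppose that at least $M'$ different $a$-cubes each contain a piece with core size $k$ that is $K$-spread and $w$-wide at scale $a$. Then*

$$\epsilon\ge\Lambda^{-C_1}a^sw.$$

*Proof.* Keep $M\ge2^{-d}M'$ of these cubes whose index vectors agree modulo 2. The bump belonging to one kept cube vanishes on all the others. Fix one piece $(A_Q,U_Q)$ in each kept cube.

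**Choosing the tests:** Let $q=\min\{1,\gamma M/(64Dp)\}$. Draw independent sets $J_0,\dots,J_k$ at rate $q$, and let $J$ be their union. Then $\mathbb E|J|\le\gamma M/64$.

For each $Q$ and $i$, draw $x_{Q,i}$ from $J_i$ by Lemma A.2. All of this is independent of $f$. For fixed $Q$, the $k+1$ points are independent with law $\mu_{A_Q}$. Let $V_Q$ be their matrix from Definition A.1. Call $Q$ *good* if:

1. $N(x_{Q,i})\subseteq U_Q\cup J$ for all $i$;
2. all singular values of $V_Q$ are at least $w$;
3. $f$ succeeds at all $k+1$ points.

By (4) and Jensen's inequality, condition 3 has probability

$$\mathbb E_f\big[\mu_{A_Q}\{x:f\text{ succeeds at }x\}^{k+1}\big]\ge\gamma .$$

Condition 2 fails with probability at most $\gamma/2$. Condition 1 always holds if $q=1$. Otherwise $qK\ge c\gamma\Lambda^{C_1}$, so for large $C_1$ it fails with probability at most $\gamma/4$. Each cube is thus good with probability at least $\gamma/4$.

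Let $G$ be the number of good cubes. For large $C_1$ we have $B\le\gamma M/64$, and so

$$\mathbb E[G-4(|J|+B)]\ge\gamma M/8.$$

Fix $J$ and the test points so that this inequality holds with the expectation over $f$ alone. Put $m=\lceil\gamma M/16+4(|J|+B)\rceil\ge8$. Since $G$ is an integer and $G\le M$,

$$\Pr_f[G\ge m]\ge\gamma/16.\tag{5}$$

**Counting parameters:** Fix a set $\mathcal G$ of $m$ cubes that satisfy conditions 1 and 2. They contain $n=(k+1)m$ tests. The polynomials $P_x$ of these tests involve at most $km+|J|+B$ parameters. Regard them as polynomials in $r=\lfloor(k+\frac14)m\rfloor$ variables. Then

$$m/8\le r\le n\le Dm,\qquad n-r\ge3m/4.$$

Condition on all coefficients of $f$ except $(\sigma_Q)_{Q\in\mathcal G}$. The values of $f$ at the tests in $Q$ form the vector $\zeta_Q+\lambda a^sV_Q\sigma_Q$, where $\zeta_Q$ is fixed.

Write $V_Q=T_QO_Q$ with $T_Q=(V_QV_Q^\top)^{1/2}$. Then $O_Q$ has orthonormal rows and $\|T_Q^{-1}\|\le1/w$. The vector $Y=(O_Q\sigma_Q)_{Q\in\mathcal G}$ lies in $[-\sqrt D,\sqrt D]^n$ and has density at most $C^n$.

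In each cube, subtract $\zeta_Q$ from the vector of test polynomials and multiply by $(\lambda a^sT_Q)^{-1}$. This gives a polynomial map $\Phi:\mathbb R^r\to\mathbb R^n$ of degree at most $B$. If $f$ succeeds at all $n$ tests, then $Y$ is within $\ell_\infty$ distance

$$\delta=\frac{4\sqrt D\,\epsilon}{\lambda a^sw}$$

of the image of $\Phi$. It suffices to prove $\delta\gtrapprox1$, so assume $\delta\le1$.

Compare each coordinate of $\Phi$ with every multiple of $\delta$ in $[-\sqrt D-2,\sqrt D+2]$. This gives between $n$ and $Cn/\delta$ polynomials. By the sign pattern bound, the part of the image inside $[-\sqrt D-1,\sqrt D+1]^n$ meets at most $(CB/\delta)^r$ grid cells of side $\delta$. The probability of success at all $n$ tests is therefore at most

$$(CB/\delta)^r(C\delta)^n\le(CB^D\delta^{3/4})^m .$$

There are at most $\binom Mm\le(16e/\gamma)^m$ choices of $\mathcal G$. With (5), this gives

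$$\gamma/16\le(CB^D\delta^{3/4}/\gamma)^m.$$

Hence $\delta^{3/4}\ge c\gamma^2B^{-D}$. This bound does not depend on $C_1$, so the lemma follows when $C_1$ is large. □

**Lemma A.4 (Growing the core).** *Consider finitely many disjoint pieces with core size $k$ and total measure $\tau$. Suppose every subset of a piece with at least half its measure is $w$-wide at scale $a\ge2^{-I}$. Suppose also that*

$$a^d\le\tfrac12\tau\Lambda^{-C_1},\qquad \epsilon<\Lambda^{-C_1}a^sw.\tag{6}$$

*Put $K=2\Lambda^{C_1}pa^d/\tau$. Then, for some $1\le\Delta\le L-k$, there are finitely many disjoint pieces with core size $k+\Delta$ and total measure at least $\tau/(4D)$. Each lies in an original piece $A$ and has measure at least $\frac12K^{-\Delta}\mu(A)$. In particular, $k<L$.*

*Proof.* From each piece $(A,U)$, repeatedly remove a set of the form

$$\{x\text{ remaining}:W\subseteq N(x)\},\qquad \emptyset\ne W\subseteq[p]\setminus U,$$

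as long as one has measure at least $\frac12K^{-|W|}\mu(A)$. Give the removed set the core $U\cup W$. The process terminates.

If at least half of $A$ remains, the remainder is $K$-spread and $w$-wide. By Lemma A.3 with $M'=\tau a^{-d}/2$, such pieces occupy fewer than $M'$ cubes. Their total measure is therefore less than $\tau/2$.

Every other piece loses more than half of its measure. So the removed sets have total measure at least $\tau/4$. Keep those whose value of $|W|$ carries the most measure. □

**The initial family:** Both proofs below use a value of $\epsilon$ with $p^{-s/d}\le\epsilon\le p^{-c'}$, where $c'=c'(s,d)>0$. Let $b$ be the least power of two with $\Lambda^{-C_1}b^s>\epsilon$. Then $\epsilon\le b^s\lessapprox\epsilon$ and $b\ge2^{-I}$. Our assumption $\Lambda\le p^c$ also gives $b^d\le\frac18\Lambda^{-C_1}$.

The initial pieces are the sets $X_0\cap Q$, with empty core, for the $b$-cubes $Q$ with $\mu(X_0\cap Q)\ge b^d/4$. Their total measure is at least $1/4$. We apply Lemma A.4 at most $D$ times, so the powers of $\Lambda$ hidden in $\lessapprox$ stay bounded.

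### A.5 Proof of Theorem 4.2

Here $D=d+1$ and $v(y)=(1,y)$. If $\bar{\mathcal E}\ge\frac12p^{-1/d}$, we are done because $s_L\ge1$. Otherwise put $\epsilon=\max\{2\bar{\mathcal E},p^{-s/d}\}$, and define $K(\cdot)$ and $u_1\ge\dots\ge u_L$ by (1) with $R=p$.

We will show that $u_L\lessapprox\epsilon$. By (2), this gives $\epsilon\gtrapprox p^{-s_L/d}$. Since $s_L<s$ and $\Lambda\le p^c$, it also rules out $\epsilon=p^{-s/d}$, and the theorem follows.

A *$(j,w)$-slab* is the set of points within Euclidean distance $w$ of an affine subspace of dimension $j-1$.

**A volume bound:** Suppose $A\subseteq X$ lies in a $(j,w_j)$-slab for each $j\le k$, where $k\le d$. Then

$$\mu(A)\le C\,w_1\cdots w_{k-1}\,w_k^{d-k+1}.\tag{7}$$

To see this, assume $\mu(A)>0$, and let $\bar x$ and $\Sigma$ be the mean and covariance of $\mu_A$. By the min–max principle, the $j$th largest eigenvalue of $\Sigma$ is at most $w_j^2$ for $j\le k$. By Markov's inequality, half of $A$ lies in the ellipsoid $(x-\bar x)^\top\Sigma^{-1}(x-\bar x)\le2d$. This ellipsoid has volume $C\sqrt{\det\Sigma}$, which proves (7).

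**The invariant:** A *stage-$k$ family*, for $1\le k\le L$, is a finite family of disjoint pieces with core size $k$ and total measure $\gtrapprox1$, each inside a $b$-cube. It comes with numbers $w_j\gtrapprox u_j$, for $1\le j<k$, such that every piece:

- is covered by $\lessapprox1$ many $(j,w_j)$-slabs, for each $j<k$;
- has measure $\gtrapprox p^{-1}\prod_{j<k}K(w_j)^{-1}$.

Every subset of an initial piece with positive measure is $1$-wide at scale $b$, since $|v|\ge1$. Lemma A.4 with $a=b$ then gives pieces of some core size $k\ge1$, each of measure $\gtrapprox b^d(pb^d)^{-k}$.

Take $w_j=\sqrt d\,b\ge u_1$ for $j<k$. Since $pb^d\lessapprox K(\sqrt d\,b)$, these pieces form a stage-$k$ family.

We now show that a stage-$k$ family either proves $u_L\lessapprox\epsilon$ or produces a family of a higher stage.

**Finding the next width:** Let $I'=\lceil\log_2(\sqrt d/\epsilon)\rceil$ and $\delta'=\gamma/(8D(I'+1))$. For each piece $A$, run through $i=0,\dots,I'$. At step $i$, repeatedly remove the remaining part of a $(k,2^i\epsilon)$-slab, as long as some such part has measure at least $\delta'\mu(A)$. Let $A_i$ be the union of the parts removed at step $i$.

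Less than $\delta'\mu(A)$ remains at the end. So some $A_i$ has measure at least $\mu(A)/(2(I'+1))$, and we replace $A$ by this set. Keep only the pieces whose value of $i$ carries the most measure, and put $w_k=2^i\epsilon$. The invariant still holds. In addition:

- each piece is covered by at most $1/\delta'\lessapprox1$ many $(k,w_k)$-slabs;
- if $i\ge1$, every $(k,w_k/2)$-slab contains at most a fraction $\gamma/(4D)$ of each piece.

Apply (7) to the intersections of the covering slabs, and compare with the measure bound in the invariant. This gives

$$w_k^{d-k+1}\gtrapprox p^{-1}\prod_{j<k}\frac1{w_jK(w_j)}\gtrapprox p^{-1}\prod_{j<k}\frac1{u_jK(u_j)}=u_k^{d-k+1}.$$

The second step holds because $1/(wK(w))$ is proportional to $w^{\kappa-1}$ and $\kappa\ge1$. The equality follows from (1) by induction.

Thus $w_k\gtrapprox u_k\ge u_L$. If $i=0$, we are done. Assume $i\ge1$. Then $w_k\le2\sqrt d\,b$, since otherwise a single $(k,w_k/2)$-slab would contain a whole piece.

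**The pieces are wide:** Draw $k+1$ independent points from a subset with at least half the measure of a piece. With probability at least $1-\gamma/2$, each point is at distance at least $w_k/2$ from the affine hull of the others. Assume this event holds. For a dyadic $a\in[b,1]$, rescale the surrounding $a$-cube to the unit cube, and call the rescaled points $y_0,\dots,y_k$.

Let $\omega\in\mathbb R^{k+1}$ be a unit vector, and choose $j$ with $|\omega_j|\ge D^{-1/2}$. There is an affine function with unit gradient that vanishes at the other points and is at least $w_k/(2a)$ at $y_j$. It vanishes somewhere in the unit cube, so its coefficient vector has norm at most $\sqrt D$. Pairing with this coefficient vector gives

$$\Big|\sum_{t=0}^k\omega_t\,v(y_t)\Big|\ge\frac{w_k}{2Da}.$$

So the subset is $w_k/(2Da)$-wide at scale $a$.

**Advancing:** Let $a\ge b$ be the least power of two with $\Lambda^{-C_1}a^{s-1}w_k/(2D)>\epsilon$. Then

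$$a^{s-1}w_k\lessapprox\epsilon.\tag{8}$$

For $a>b$ this follows from minimality. For $a=b$ it follows from $w_k\le2\sqrt d\,b$.

If the first condition in (6) fails, then $a\gtrapprox1$. In that case (8) gives $u_L\lessapprox w_k\lessapprox\epsilon$, and we are done.

Otherwise Lemma A.4 applies. By (8), its parameter satisfies $K\lessapprox pa^d\lessapprox K(w_k)$. We obtain pieces with core size $k+\Delta$, at a cost in measure of a factor $\lessapprox K(w_k)^\Delta$.

Set $w_j=w_k$ for $k<j<k+\Delta$. Every $(k,w_k)$-slab lies in a $(j,w_k)$-slab, and $w_k\gtrapprox u_k\ge u_j$. So the new pieces form a stage-$(k+\Delta)$ family.

The stage cannot exceed $L$. The process therefore ends with $u_L\lessapprox\epsilon$. □

### A.6 Proof of Theorem 4.3

**Large pieces are wide:** Put $\nu=\ell D^2$. We claim that a piece filling at least a fraction $\beta$ of a $b$-cube is $w$-wide at every dyadic scale $a\in[b,1]$, with

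$$w\gtrapprox\beta^{\nu}(b/a)^\ell.\tag{9}$$

Draw $D$ independent points from the piece, and rescale the $b$-cube to the unit cube. The rescaled points $y_1,\dots,y_D$ have joint density at most $\beta^{-D}$.

The monomials are linearly independent, so $\det(v(y_1),\dots,v(y_D))$ is a nonzero polynomial of degree at most $\ell D$. By the sublevel estimate, its absolute value is at least $c(\gamma\beta^D)^{\ell D}$ with probability at least $1-\gamma/2$.

The matrix has bounded entries, so its least singular value is then $\gtrapprox\beta^\nu$. The same holds after we keep only $k+1\le D$ of the points. Finally, the monomial vector in $b$-cube coordinates is the image of the one in $a$-cube coordinates under a matrix of norm at most $C(a/b)^\ell$. This proves (9).

**Iteration:** Define

$$e_0=0,\qquad e_{t+1}=e_t+D\Big(1+\frac{d\nu e_t}{s-\ell}\Big),\qquad \eta=\frac1{2e_D}.$$

Suppose, for a contradiction, that $\bar{\mathcal E}<\epsilon:=p^{-(1-\eta)s/d}$. Then $pb^d\lessapprox p^\eta$.

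We show by induction on $t\le D$ that there are finitely many disjoint pieces with total measure $\gtrapprox1$ and a common core size of at least $t$, each filling a fraction $\gtrapprox p^{-e_t\eta}$ of a $b$-cube. The initial family gives the case $t=0$.

Let $t<D$. By (9), every subset with at least half the measure of a piece is $w$-wide at scale $a$, where

$$a^sw\gtrapprox\epsilon\,(a/b)^{s-\ell}\,p^{-\nu e_t\eta}.$$

Since $s>\ell$, the second condition in (6) holds for some power of two $a\ge b$ with $a/b\lessapprox p^{\nu e_t\eta/(s-\ell)}$. For this $a$,

$$pa^d\lessapprox p^{(e_{t+1}-e_t)\eta/D}\le p^{1/2}.$$

Because $\Lambda\le p^c$, we have $a\le1$, and the first condition in (6) holds as well.

Lemma A.4 now enlarges the cores by some $1\le\Delta\le D$. It shrinks the pieces by a factor $2K^\Delta\lessapprox p^{(e_{t+1}-e_t)\eta}$. This completes the induction.

At $t=D$ there is a piece whose core has at least $D$ elements. This contradicts $|N(x)|\le L<D$. □
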